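# When Do Straight-Through Methods Converge? A Threshold, Universal Dynamics and PPAD-Completeness for One Stochastic Binary Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straight-through (ST) training of Bernoulli weights has been explained as mirror descent, and with weight decay as variational Bayesian learning. Both explanations rely on a gradient estimate whose bias shrinks with width. We determine when the method converges in spite of this bias, for one neuron with a convex loss. With the square loss it always converges. With the logistic loss it converges whenever the number of examples per weight is below an explicit constant. Above a larger constant it need not optimize anything. Its mean dynamics can imitate any vector field, SGD with decreasing steps can fail to converge with probability one, and finding an approximate stationary point is PPAD-complete. With the true gradient, the same task is easy. These failures occur for every convex loss that is not quadratic. For smooth losses they persist at arbitrarily large width, where the bias on each example is arbitrarily small.

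## 1 Introduction

Networks with binary weights are usually trained by keeping a real latent value for each weight. The forward pass binarizes this value, and the gradient computed at the binary point is applied to it unchanged [5, 7, 12]. With deterministic binarization, this straight-through rule is known to make weights oscillate [4, 16, 17]. The cause is a discontinuity: a latent value close to zero is repeatedly pushed across it.

Stochastic binarization removes the discontinuity. Shekhovtsov and Yanush [22] use it to give ST a principled reading. They show that the rule estimates the gradient of an expected loss, with a bias that decreases as the model gets wider. They also show that the latent update is a step of mirror descent, and that weight decay turns it into variational Bayesian learning. These identifications describe an optimization method when the gradient estimate is unbiased. They do not say what happens when a small bias acts throughout training. The autoencoder experiments of [22], in which the loss sometimes rises, suggest that this matters.

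Our goal is to find out whether stochastic ST is an optimization method. We study the most favorable setting, a single neuron with a convex loss, and obtain a complete classification of the losses: *ST converges on all data sets if and only if the loss is quadratic*. For the logistic loss, the deciding quantity is the number of examples per weight, and we locate the transition up to a constant factor. Beyond the transition, width does not help. Neither does a better optimizer, because the point that ST is looking for is as hard to compute as a Nash equilibrium.

Related work, and the origin of the tools we use, is discussed in Appendix A. The remaining appendices contain all proofs.

## 2 Model and Analysis

**Notation.** The weights are $w_j=\operatorname{sign}(\eta_j-z_j)$, $j=1,\dots,n$, with latent weights $\eta_j$ and independent noises $z_j$ with cdf $F$. Their means are $m_j=h(\eta_j)$, where $h=2F-1$. We assume that the noise is symmetric with a finite mean and that $h$ is 1-Lipschitz. This covers the three noises of [22]. *Logistic noise* means $h=\tanh$, and *uniform noise* means that $h$ clips to $[-1,1]$.

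A data set consists of $N$ examples $(x_k,b_k)$ with $\|x_k\|_2\le1$. The loss is
$$\mathcal L(w)=\sum_{k=1}^N\psi(a_k),\qquad a_k=b_k+\langle x_k,w\rangle ,$$
where $\psi:\mathbb R\to\mathbb R$ is convex and $\psi'$ denotes its right derivative. Labels are absorbed into $x_k$ and the fixed offset $b_k$. We call $\psi$ *quadratic* if it is a polynomial of degree at most two. We call it *regular* if it is $C^4$ with bounded $\psi'',\psi''',\psi''''$. The logistic loss $\log(1+e^{-a})$ is regular.

The data set has *width* $B$ if $|x_{kj}|\le B^{-1/2}$ for all $k,j$. Its *load* is
$$\ell=\max_j\sum_k x_{kj}^2 .$$
For features $\pm1/\sqrt n$, the width is $n$ and the load is $N/n$, the number of examples per weight.

**Derivation.** Fix a weight decay $\lambda>0$. One step of ST draws $w$ with mean $h(\eta^t)$ and a uniform index $k$, and sets
$$\eta^{t+1}=\eta^t-\tau_t(\hat g^t+\lambda\eta^t),\qquad \hat g^t=N\psi'(a_k)\,x_k. \tag{1}$$
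Up to constant scalings, this is SGD with Algorithm 2 of [22]. Their variational Bayesian method is the case of logistic noise and $\lambda=1$.

The mean of $\hat g$ is
$$V(m)=\mathbb E_{w\sim m}\nabla\mathcal L(w),$$
which is multilinear in $m$. As the steps tend to zero, (1) follows the *ST flow* on bounded time intervals [6]:
$$\dot\eta=-V(h(\eta))-\lambda\eta. \tag{2}$$
We call $m\in[-1,1]^n$ *$\varepsilon$-stationary* if
$$\|m-h(-V(m)/\lambda)\|_\infty\le\varepsilon, \tag{3}$$
and *stationary* if this holds with $\varepsilon=0$. Stationary points are the equilibria of (2), and one exists by Brouwer's theorem. Condition (3) holds whenever every coordinate of the mean update is at most $\lambda\varepsilon$ in absolute value.

### 2.1 Analysis

**I) How large is the bias on one example?** Let $a_k^{j}$ be $a_k$ with $w_j$ replaced by an independent uniform variable on $[-1,1]$. The true derivative of $\mathbb E\psi(a_k)$ in $m_j$ is $x_{kj}\mathbb E\psi'(a_k^j)$, whereas ST uses $x_{kj}\mathbb E\psi'(a_k)$. If $\psi''\le\beta$, the two differ by at most $\beta x_{kj}^2$. Hence *the bias on example $k$ has norm at most $\beta\|x_k\|/\sqrt B$*. This is the benefit of width described in [22].

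**II) When does ST converge?** It suffices that the load is small compared with the weight decay.

**Theorem 1.** *Let $\psi\in C^3$ satisfy $0\le\psi''\le\beta$ and $|\psi'''|\le\kappa\psi''$, and let the data have width $B\ge4\kappa^2$. Suppose that*
$$\alpha:=\lambda-\beta\kappa^2\ell>0 .$$
*Then there is exactly one stationary point $m^*$. From every initialization, the flow satisfies $\|m(t)-m^*\|^2=O(e^{-\alpha t})$. The iterates (1) with $\tau_t=2/(\alpha t+2\lambda)$ satisfy $\mathbb E\|m^t-m^*\|^2=O(1/t)$.*

Proof in Appendix B. A quadratic loss has $\kappa=0$, so every data set qualifies. The logistic loss has $\beta=1/4$ and $\kappa=1$. Thus, for features $\pm1/\sqrt n$ with $n\ge4$, *variational Bayesian ST converges whenever $N<4n$*, however correlated the inputs are.

**III) What does ST miss?** The pre-activation $a_k$ has mean $b_k+\langle x_k,m\rangle$ and variance $\sum_jx_{kj}^2(1-m_j^2)$. The true gradient differentiates through both, and ST differentiates only through the mean. Unless $\psi'$ is affine, however, the error signal $\mathbb E\psi'(a_k)$ still depends on the variance. A group of weights can therefore act on another group through its variance and feel no reaction. Such one-way influence is impossible in a gradient field, whose Jacobian is symmetric.

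The next lemma shows that *any network of one-way influences can be wired into the data*. Arrange $n=2Bd$ weights in $d$ blocks, each with two halves, marked $+$ and $-$, of $B$ weights. A vector is *half-constant* if it is constant on every half, and *block-constant* if it is constant on every block. Its values are then written $m_i^\pm$ or $m_i$. The width $B=1$ is *admissible* for every $\psi$, and all integers $B\ge1$ are admissible for regular $\psi$.

**Lemma 1.** *Let $\psi$ be convex and not quadratic, and let $\delta,K>0$. There is a constant $C=C(\psi,\lambda,\delta,K)$ with the following property. Let $B$ be admissible. Let $A\in\mathbb R^{d\times d}$ have at most $K$ nonzero entries in each row and column, all of magnitude at most $K$. Then there is a data set on $2Bd$ weights, of width $B$, load at most $C$ and size $N\le Cn$, such that:*

- *(a) Weights in the same half have identical features, and hence identical values of $V$.*
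- *(b) For half-constant $m$, we have $V_i^+\ge V_i^-$ if $m_i^+\ge m_i^-$, and $V_i^+\le V_i^-$ if $m_i^+\le m_i^-$.*
- *(c) For block-constant $m$, the error*
$$E_j(m)=V_j(m)/\lambda+\sum_iA_{ji}(1-m_i^2)$$
*satisfies $|E_j|\le\delta$. It vanishes if row $j$ of $A$ is zero. If $A$ has zero diagonal, then also $|\partial E_j/\partial m_i|\le\delta$ for all $i,j$.*

*Each example involves at most $4B$ weights, and each weight occurs in at most $CB$ examples. All examples have the same offset. For fixed $B$, the features belong to a finite set that does not depend on $A$ or $d$.*

Proof in Appendix C. By (a) and (b), block-constant latent weights remain block-constant under the flow. By (c), they then follow a recurrent neural network with an arbitrary weight matrix:
$$\dot\eta=\lambda\big(-\eta+A\,u(\eta)-E\big),\qquad u=1-h^2 . \tag{4}$$
The constant $C$ does not depend on the width. The biases in I) vanish as $B$ grows, but the gradients of different examples largely cancel, so the biases remain significant in the sum.

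## 3 Latent Weights Need Not Settle

In this section $\psi$ is any convex loss that is not quadratic, except in Corollary 2. Examples are the logistic, hinge and Huber losses, and the square loss $\max(a,0)^2$ of one ReLU unit.

**Universal Dynamics.** We first show that the motion of latent weights is essentially unrestricted, even if all weights start as fair coins.

**Theorem 2.** *Let the noise be logistic. Let $f$ be a continuous vector field on the closed unit ball of $\mathbb R^d$ with $\langle f(z),z\rangle<0$ on the boundary, and let $\varepsilon>0$. There is a constant $C$ such that, for every admissible $B$, some data set of width $B$ and load at most $C$ has the following property. Along the ST flow from $\eta(0)=0$, a fixed $d$-tuple $z(t)$ of latent weights stays in the ball and satisfies*
$$\|\dot z(t)-\lambda f(z(t))\|\le\lambda\varepsilon\qquad\text{for all }t\ge0 .$$

Proof in Appendix D.1. For Lipschitz $f$, Grönwall's inequality turns this into tracking of the exact solution over any prescribed horizon. Training one logistic neuron can thus be made to trace an oscillator or the Lorenz equations.

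**Stochastic Gradient Descent.** Sampling noise and decreasing steps do not remove this behavior.

**Theorem 3.** *Let the noise be logistic. There is a constant $C$ such that, for every admissible $B$, some data set of width $B$ and load at most $C$ on $6B$ weights has the following properties.*

1. *ST has exactly one stationary point, and the flow converges only from a set of initial points of Lebesgue measure zero.*
2. *If $\psi$ is regular and $\tau_t=\Theta(t^{-q})$ with $q\in(\tfrac12,1]$, the iterates (1) from $\eta^0=0$ almost surely do not converge. For $B=1$ this holds from every $\eta^0$.*

Proof in Appendix D.2. In particular, six weights suffice for the variational Bayesian method of [22] to fail on logistic regression.

Theorems 1 and 3 together locate the transition. For the logistic loss at any width $B\ge4$, *convergence is guaranteed below load $4\lambda$ and can fail at a larger load that does not depend on $B$*.

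**Other Optimizers.** One might hope to reach a stationary point with momentum, adaptive steps or extragradient corrections. The next result rules out every efficient method, unless PPAD has polynomial-time algorithms.

**Theorem 4.** *Fix the noise, $\psi$ and $\lambda$. There is a constant $C$ such that, for every admissible $B$, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-stationary point of ST is PPAD-complete. The instances have width $B$, load at most $C$, and features and offsets from a fixed finite set. Each example involves at most $4B$ weights, and each weight occurs in at most $CB$ examples.*

*If $V$ in (3) is replaced by the true gradient $\nabla_m\mathbb E\mathcal L(w)$, an $\varepsilon$-stationary point of such an instance is found with $O(n/\varepsilon^2)$ coordinate updates.*

Proof in Appendix E. Replacing $V(m)$ by the relaxed gradient $\nabla\mathcal L(m)$ also gives an easy problem, namely a convex program. ST is often viewed as a compromise between these two gradients, yet it is intractable where both are tractable.

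**Clipping and Activations.** Weight decay is not the cause of the hardness. The stochastic variant in [7, 12] has no decay and clips $m$ to the cube after every step.

**Corollary 1.** *For some constant $\varepsilon>0$, it is PPAD-hard to find $m\in[-1,1]^n$ with $\|m-\operatorname{clip}(m-V(m))\|_\infty\le\varepsilon$.*

Theorem 4 also applies to ST for activations. Take a variational autoencoder with a uniform prior, free logits for one observation and a fixed linear Bernoulli decoder. Its reconstruction loss has the form $\mathcal L$, with one example per pixel. Algorithm 1 of [22] with the analytic KL term has mean gradient $\operatorname{diag}(h'(\eta))(V(m)+\eta)$. Its zeros are exactly the stationary points for logistic noise and $\lambda=1$.

**Classification of Losses.** Theorems 1, 3 and 4 combine as follows.

**Corollary 2.** *Let $\psi$ be convex and the noise logistic. If $\psi$ is quadratic, the ST flow converges for every data set and every initialization. Otherwise, there is a data set on which it fails to converge from almost every initialization, and finding approximate stationary points is PPAD-hard.*

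## 4 Conclusion

We have determined for which convex losses stochastic ST is a convergent method. For the logistic loss we have also found, up to a constant, how much data it tolerates. A small bias per example does not make ST approximately a descent method. Since one neuron is a special case of a network, any general convergence theory for ST must restrict the loss, the load or the data.

The negative results concern constructed data and do not assert that typical training runs cycle. We have not optimized their constants. The exact critical load remains open. So does the behavior of second-order rules such as ReinMax [15], which do differentiate through the variance to leading order.

# Appendix

## A Related Work

**Deterministic ST.** Most convergence theory concerns deterministic rounding. It includes error floors for convex losses [14], results for Gaussian teacher models [13, 24], and a convex reformulation of a two-layer model [25]. Recent work proves that sufficiently wide rounded networks reach zero training loss [27], and that wide low-bit training can increase the loss on some data [26]. Oscillations caused by the rounding discontinuity appear in [4, 16, 17]. The field (2) has no such discontinuity, and our cycles survive both averaging over the noise and vanishing steps.

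**Stochastic ST.** The model, the mirror descent interpretation and the role of width come from [22]. That paper also notes that the bias for a square loss has an explicit form. Gygax and Zenke [11] show that surrogate gradients in networks need not be gradients of any function. This alone does not prevent convergence, as Theorem 1 illustrates. To our knowledge, universality, computational hardness and the classification of convex losses are new for ST.

**Performative Prediction.** Write $w=m+\xi$. Then $V$ is the gradient of the expected loss with the law of $\xi$ held fixed, so stationary points of ST are performatively stable points [21]. Such points are PPAD-hard to find when the distribution map can be designed freely [1]. Here that map is fixed by Bernoulli sampling, and only the training data can be chosen.

**Tools.** The curvature condition in Theorem 1 is from [3], and its Lyapunov function is the usual one for mirror descent [18]. The embedding of a vector field into a recurrent network adapts [10]. An analogous universality result for learning in games is given in [2]. The three-node oscillator follows the repressilator [9], and the hardness proof starts from Pure-Circuit [8]. The main new ingredient is Lemma 1.

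## B Convergence Below the Threshold

**Lemma 2.** *Under the assumptions of Theorem 1 on $\psi$ and the width,*
$$\langle V(m)-V(m'),m-m'\rangle\ge-\beta\kappa^2\ell\,\|m-m'\|^2\qquad\text{for all }m,m'\in[-1,1]^n .$$

*Proof.* Put $s_k=\mathbb E\psi''(a_k)$ and $s_{kj}=\mathbb E\psi''(a_k^j)$, with $a_k^j$ as in I). Differentiating the multilinear function $\mathbb E\psi'(a_k)$ in $m_j$ gives $x_{kj}s_{kj}$. So the Jacobian of $V$ is
$$J_{ij}=\sum_kx_{ki}x_{kj}s_{kj}.$$

The condition $|\psi'''|\le\kappa\psi''$ implies $|\psi''(a+t)-\psi''(a)|\le(e^{\kappa|t|}-1)\psi''(a)$. Given $w$, the distance $|a_k^j-a_k|$ is uniform on $[0,2|x_{kj}|]$. We have $2\kappa|x_{kj}|\le1$, and $e^y-1\le2y$ on $[0,1]$. Therefore
$$|s_{kj}-s_k|\le2\kappa|x_{kj}|\,s_k .$$

For $v\in\mathbb R^n$, let $P_k=\langle x_k,v\rangle$ and $Q_k=\sum_jx_{kj}^2|v_j|$. Then
$$v^\top Jv\ \ge\ \sum_ks_k\big(P_k^2-2\kappa|P_k|Q_k\big)\ \ge\ -\beta\kappa^2\sum_kQ_k^2 .$$
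By Cauchy–Schwarz and $\|x_k\|\le1$, we have $Q_k^2\le\sum_jx_{kj}^2v_j^2$. Hence $\sum_kQ_k^2\le\ell\|v\|^2$. Integrating along the segment from $m'$ to $m$ proves the claim. ∎

*Proof of Theorem 1.* Let $m^*$ be stationary and let $\eta^*=-V(m^*)/\lambda$. Define
$$H(\eta)=\sum_j\int_0^{\eta_j}h,\qquad D(\eta)=H(\eta)-H(\eta^*)-\langle m^*,\eta-\eta^*\rangle .$$
The function $H$ is convex with a 1-Lipschitz gradient, and $\nabla D=m-m^*$. Writing $\Pi=\langle m-m^*,\eta-\eta^*\rangle$, we therefore have
$$\tfrac12\|m-m^*\|^2\le D\le\Pi,\qquad\|m-m^*\|^2\le\Pi .$$
Lemma 2 gives
$$\langle m-m^*,V(m)+\lambda\eta\rangle=\langle m-m^*,V(m)-V(m^*)\rangle+\lambda\Pi\ \ge\ \alpha\Pi\ \ge\ \alpha D. \tag{5}$$
At any equilibrium the left side is zero, so $m=m^*$. Along the flow, (5) reads $\dot D\le-\alpha D$, which is the claimed rate. By (2), convergence of $m$ also implies $\eta\to\eta^*$.

For the iterates, let $G$ bound $\lambda\|\eta^0\|$ and the finitely many possible values of $\|\hat g\|$. Since $\lambda\tau_t\le1$, induction gives $\lambda\|\eta^t\|\le G$. Smoothness of $D$ and (5) yield
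$$\mathbb ED(\eta^{t+1})\le(1-\alpha\tau_t)\,\mathbb ED(\eta^t)+2G^2\tau_t^2 .$$
Put $t_0=2\lambda/\alpha\ge2$, so that $\alpha\tau_t=2/(t+t_0)$. A second induction gives
$$\mathbb ED(\eta^t)\le\frac{\max\{t_0D(\eta^0),\,8G^2/\alpha^2\}}{t+t_0}.\qquad∎$$

## C Wiring a Recurrent Network into the Data

This section proves Lemma 1.

### C.1 The Gadget

For block $i$, define
$$S_i=\frac1{\sqrt{2B}}\sum_{r=1}^B(w_{ir}^+-w_{ir}^-),\qquad M_i=\frac1{2B}\sum_{r=1}^B(w_{ir}^++w_{ir}^-).$$
Fix $b\in\mathbb R$ and $\nu,\zeta\in(0,\tfrac12]$, to be chosen below. A *gadget* from block $i$ to block $j$ with sign $\sigma=\pm1$ consists of four examples, with pre-activations
$$b+\nu S_i+\sigma\zeta M_j,\qquad b-\nu S_i+\sigma\zeta M_j,\qquad b-\sigma\zeta M_j\ \ \text{(twice)}.$$
We allow $i=j$. The coefficient vectors of $S_i$ and $M_j$ are orthogonal, so each example has $\|x\|^2\le\nu^2+\zeta^2/(2B)\le1$. Its entries are at most $\nu/\sqrt{2B}+\zeta/(2B)\le B^{-1/2}$ in magnitude. Our data set will be a union of gadgets, so (a) holds.

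Write $b'=b+\sigma\zeta M_j$. The gradient of the gadget's loss is the sum of two parts. The *source part* acts on the halves $\pm$ of block $i$ and equals
$$\pm\frac{\nu}{\sqrt{2B}}\,\chi(S_i),\qquad\chi(s)=\psi'(b'+\nu s)-\psi'(b'-\nu s). \tag{6}$$
The *target part* acts equally on all weights of block $j$ and equals
$$\frac{\sigma\zeta}{2B}\Big[\psi'(b'+\nu S_i)+\psi'(b'-\nu S_i)-2\psi'(b-\sigma\zeta M_j)\Big]. \tag{7}$$

**Property (b).** Only source parts contribute to $V_i^+-V_i^-$. Let $m$ be half-constant, and condition on all pair sums $w^+_{lr}+w^-_{lr}$ in all blocks $l$. This fixes $b'$. The variable $S_i$ is then a sum of independent terms $\pm2/\sqrt{2B}$, one for each pair of block $i$ whose two weights disagree. The odds of a positive term are
$$\frac{(1+m_i^+)(1-m_i^-)}{(1-m_i^+)(1+m_i^-)} .$$
If $m_i^+\ge m_i^-$, these odds are at least one, so $S_i$ stochastically dominates $-S_i$. By convexity, $\chi$ is odd and nondecreasing, and hence $\mathbb E\chi(S_i)\ge0$. The opposite case is symmetric. This proves (b).

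### C.2 Response of the Target

Let $m$ be block-constant. Under the same conditioning, $S_i$ is symmetric. So (6) has mean zero, and (7) has mean $(\sigma\zeta/B)\,\Gamma$, where
$$\Gamma=\mathbb E\psi'(b+\nu S_i+\sigma\zeta M_j)-\mathbb E\psi'(b-\sigma\zeta M_j).$$
Put $p=1-m_i^2$. Each difference $w_{ir}^+-w_{ir}^-$ equals $2$ or $-2$ with probability $p/4$ each, and is zero otherwise.

**Claim.** *For every $\theta>0$ there are $b$, $\nu$ and $\gamma\ne0$ such that, for all sufficiently small $\zeta$ and uniformly in admissible $B$,*
$$|\Gamma-\gamma(1-m_i^2)|\le\theta|\gamma| .$$
*For $i\ne j$, the same bound holds for the partial derivatives of $\Gamma-\gamma(1-m_i^2)$ in $m_i$ and $m_j$.*

*General loss, $B=1$.* There are $b$ and $\nu\le\frac12$ such that $\psi'$ is continuous at $b$ and $b\pm\sqrt2\nu$, and
$$\gamma:=\tfrac14\big[\psi'(b+\sqrt2\nu)+\psi'(b-\sqrt2\nu)-2\psi'(b)\big]\ne0 .$$
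Indeed, $\psi'$ has only countably many discontinuities. If no such pair existed, every second difference of $\psi'$ with a small step would vanish almost everywhere. Every mollification of $\psi'$ would then be affine, and $\psi$ would be quadratic.

For $\zeta=0$ we have $\Gamma=\gamma p$ exactly. In general, $\Gamma$ is a polynomial in $(m_i,m_j)$ of degree at most four. Its coefficients are fixed linear combinations of values of $\psi'$ within distance $\zeta$ of the three continuity points. As $\zeta\to0$, the polynomial and its derivatives therefore converge uniformly to those of $\gamma(1-m_i^2)$.

*Regular loss, any $B$.* Choose $b$ with $\psi'''(b)\ne0$ and set $\gamma=\nu^2\psi'''(b)/2$. For a constant $c$ with $|c-b|\le\zeta$, let $\phi_c(p)=\mathbb E\psi'(c+\nu S_i)$. Let $S'$ be $S_i$ with one pair omitted, and let $e=\sqrt{2/B}$. Differentiating in $p$ one pair at a time gives
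$$\begin{aligned}\phi_c'(p)&=\frac B4\,\mathbb E\big[\psi'(c+\nu S'+\nu e)+\psi'(c+\nu S'-\nu e)-2\psi'(c+\nu S')\big]\\&=\frac{\nu^2}2\,\mathbb E\psi'''\big(c+\nu(S'+Y)\big),\end{aligned}$$
where $Y$ is independent of $S'$ and has the triangular density on $[-e,e]$. Since $\mathbb E|S'+Y|\le2$,
$$|\phi_c'(p)-\gamma|\le\tfrac12\nu^2\|\psi''''\|_\infty(2\nu+\zeta). \tag{8}$$

Deleting both terms containing $M_j$ changes $\Gamma$ by at most $2\zeta\|\psi''\|_\infty$, also when $i=j$. What remains is $\phi_b(p)-\phi_b(0)$, which (8) compares with $\gamma p$.

For $i\ne j$, conditioning on $M_j$ and applying (8) controls the derivative in $m_i$. For a Lipschitz function $g$, differentiating one weight at a time shows that $|\frac{d}{dm_j}\mathbb Eg(M_j)|\le\operatorname{Lip}(g)$. Hence $|\partial\Gamma/\partial m_j|\le2\zeta\|\psi''\|_\infty$.

Relative to $|\gamma|$, all errors are $O(\nu+\zeta/\nu^2)$, with constants independent of $B$. Choosing first $\nu$ and then $\zeta$ small proves the claim.

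### C.3 Multiplicities

For each nonzero $A_{ji}$, include
$$R_{ji}=\Big\lfloor\frac{\lambda B|A_{ji}|}{\zeta|\gamma|}\Big\rfloor$$
copies of the gadget from $i$ to $j$, with sign $\sigma=-\operatorname{sign}(\gamma A_{ji})$. Then $R_{ji}\sigma\zeta\gamma/(\lambda B)$ differs from $-A_{ji}$ by at most $\zeta|\gamma|/\lambda$.

By the claim, these copies contribute $-A_{ji}(1-m_i^2)$ to $V_j/\lambda$, with an error of at most $K\theta+2\zeta|\gamma|/\lambda$. The same bound holds for the derivatives when $i\ne j$. Each row has at most $K$ nonzero entries, so choosing $\theta$ and then $\zeta$ small gives (c). If row $j$ is zero, block $j$ receives only source parts, and these have mean zero.

Finally, $R_{ji}=O(B)$, and each block belongs to gadgets for at most $2K$ entries of $A$. Thus each weight occurs in $O(B)$ examples and $N=O(Bd)$. Since $x_{kj}^2\le1/B$, the load is $O(1)$. None of the implied constants depends on $B$ or $d$. ∎

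## D Dynamics Above the Threshold

Here $h=\tanh$, so $u=\operatorname{sech}^2$. We refer to blocks as nodes of the network (4).

### D.1 Proof of Theorem 2

We may assume that $\varepsilon<1$ and that $\varepsilon<-\langle f(z),z\rangle$ on the unit sphere. Put $g(z)=f(z)+z$ and $\Lambda=\max\|g\|+2$, and define
$$\mathcal K=\{(z,s):0\le s\le1,\ \|z\|\le\min(1,\Lambda s)\}.$$

**Approximation.** Since $\mathcal K\cap(-\mathcal K)=\{0\}$, the map $(z,s)\mapsto g(z)$ extends to an even continuous function on $\mathcal K\cup(-\mathcal K)$. It is therefore a uniform limit of even polynomials. Even polynomials are spanned by the powers $\langle\omega,\cdot\rangle^{2r}$.

All even Taylor coefficients of $\operatorname{sech}^2$ are nonzero. Taking divided differences at $t=0$ thus shows that each such power is a uniform limit of linear combinations of the functions $u(t\langle\omega,\cdot\rangle)$. Consequently, there are matrices $U,W$ and a vector $c$ with
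$$\|U\,u(Wz+cs)-g(z)\|\le\varepsilon/2\qquad\text{on }\mathcal K. \tag{9}$$

**Network.** Use output nodes $z$, hidden nodes $y$ and one node $o$. Row $o$ of $A$ is zero. The nodes $z$ receive $U$ from $y$. The nodes $y$ receive $WU$ from $y$ and $c$ from $o$.

Apply Lemma 1 and start at $\eta=0$. Then $\eta_o$ stays zero, so $u(\eta_o)=1$. Equation (4) becomes
$$\dot z=\lambda\big(-z+Uu(y)+r\big),\qquad\dot y=\lambda\big(-y+WUu(y)+c+r'\big),$$
where all entries of $r$ and $r'$ are at most $\delta$ in magnitude.

Let $s(t)=1-e^{-\lambda t}$ and $\xi=y-Wz-cs$. Then $\xi(0)=0$ and
$$\dot\xi=\lambda(-\xi+r'-Wr).$$
Hence $\|\xi\|=O(\delta)$ for all time. Choose $\delta$ so small that $\|Uu(y)+r-Uu(Wz+cs)\|\le\varepsilon/2$. By (9),
$$\|\dot z-\lambda f(z)\|\le\lambda\varepsilon\qquad\text{whenever }(z,s)\in\mathcal K. \tag{10}$$

**Invariance.** At time zero, $\|\dot z\|<\Lambda\dot s$. So the trajectory is in the interior of $\mathcal K$ for small $t>0$. Suppose that it first returns to the boundary at time $t_1$.

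Integrating $\dot z+\lambda z$ and using (10) gives $\|z(t_1)\|\le(\Lambda-1)s(t_1)<\Lambda s(t_1)$. Also $0<s(t_1)<1$. The only remaining possibility is $\|z(t_1)\|=1$. But there (10) gives $\langle z,\dot z\rangle<0$, which is impossible at a first hitting time. Thus (10) holds for all $t\ge0$. ∎

### D.2 Proof of Theorem 3

Apply Lemma 1 to three nodes with $A_{j,j-1}=30$, indices taken modulo 3, and all other entries zero.

**Stationary Points.** By (a), every stationary point is half-constant. If $m_i^+>m_i^-$, then (b) gives $V_i^+\ge V_i^-$, and stationarity gives $m_i^+\le m_i^-$. This is a contradiction, and the reverse inequality is excluded in the same way. Hence every stationary point is block-constant.

First set $E=0$ in (4). The equilibria solve $\eta_j=T(\eta_{j-1})$ with $T(y)=30\operatorname{sech}^2y$, so their coordinates are positive. On $(0,\infty)$, both $T$ and $T\circ T\circ T$ are strictly decreasing. Thus the only equilibrium is $(y^*,y^*,y^*)$, where $y^*=T(y^*)$.

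Since $T(2)>2.1$, we have $y^*>2$. It follows that
$$s:=-T'(y^*)=2y^*\tanh y^*>3.8 .$$
The Jacobian at the equilibrium has eigenvalues
$$-\lambda(1+s)\qquad\text{and}\qquad\lambda\big(-1+\tfrac s2\pm\mathrm i\tfrac{\sqrt3}2s\big).$$
It is invertible, and two of its eigenvalues have positive real part.

Now restore $E$, which is $O(\delta)$ in $C^1$ by (c). All equilibria lie in $[-30-\delta,30+\delta]^3$. By compactness, they approach $(y^*,y^*,y^*)$ as $\delta\to0$. In a small fixed ball around that point, the Jacobian stays close to the invertible matrix above, so the vector field is injective there. For small $\delta$, independent of $B$, there is therefore exactly one equilibrium, and it is linearly unstable.

The block-constant subspace is invariant, so this equilibrium is also linearly unstable for the full flow. By the center-stable manifold theorem [23], the initial points that converge to it lie in a countable union of submanifolds of positive codimension. A convergent trajectory must tend to an equilibrium, so part 1 follows.

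**The Iterates.** By (a), iterates started in the six-dimensional half-constant subspace remain in it. This subspace contains $0$, and it is the whole space when $B=1$.

The series $\sum_t\tau_t(\hat g^t-V(m^t))$ is an $L^2$-bounded martingale and converges almost surely. Since $\sum_t\tau_t=\infty$, any limit of the iterates is almost surely an equilibrium.

We use the following result of Pemantle [20, Theorem 1]. Let $\eta^{t+1}=\eta^t+\tau_t(\Phi(\eta^t)+\xi^t)$, where $\Phi$ is $C^2$, $\tau_t=\Theta(t^{-q})$ with $q\in(\frac12,1]$, and the $\xi^t$ are bounded martingale differences. Suppose that, near a linearly unstable zero of $\Phi$, the conditional mean of $\max(\langle\xi^t,v\rangle,0)$ is bounded below by a positive constant for all unit vectors $v$. Then convergence to that zero has probability zero.

We apply it in the half-constant subspace. By continuity and compactness, it suffices to show that $\langle\hat g,v\rangle$ is not almost surely constant for any nonzero half-constant $v$.

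Since $\psi''\ge0$ and $\psi'''(b)\ne0$, we have $\psi''(b)>0$. Every $w$ has positive probability, and $\langle x_k,w\rangle$ takes both signs. Hence $\psi'(a_k)$ is non-constant for every $k$. If $\langle\hat g,v\rangle$ were constant, it would follow that $\langle x_k,v\rangle=0$ for all $k$. But the $x_k$ span the coefficient vectors of all $S_i$ and $M_i$, and these span the half-constant subspace. So $v=0$, which proves part 2. ∎

## E Complexity of Stationary Points

### E.1 Proof of Theorem 4

**Membership.** Each coordinate of $V$ is a sum of boundedly many multilinear polynomials, each in at most $4B$ variables and drawn from a fixed finite family. So $m\mapsto h(-V(m)/\lambda)$ maps the cube to itself and has a bounded Lipschitz constant in the maximum norm. It can be evaluated to any fixed precision in polynomial time, using finitely many stored approximate values of $\psi'$ and $h$. Finding an approximate fixed point of such a map is in PPAD [19].

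**The Source Problem.** A Pure-Circuit instance is a set of variables, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even when each variable feeds a bounded number of gates [8].

We represent a variable $v$ by a real number $z_v$. It is read as $0$ if $z_v\le0.1$, as $1$ if $z_v\ge0.9$, and as $\bot$ otherwise. Let $s_v$ be the sum of $z_{v'}$ over the inputs $v'$ of the gate that produces $v$. Assign to $v$ a continuous, compactly supported function $G_v:\mathbb R\to[0,1]$ as follows.

| Variable | $G_v=0$ on | $G_v=1$ on |
|---|---|---|
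| Output of NOT or NOR | $[0.8,\infty)$ | $[-1,\,0.2]$ |
| First output of PURIFY | $(-\infty,\,0.1]$ | $[0.5,\,2]$ |
| Second output of PURIFY | $(-\infty,\,0.5]$ | $[0.9,\,2]$ |

Suppose that
$$|z_v-G_v(s_v)|\le0.1\qquad\text{for all }v. \tag{11}$$
Then every $z_v$ lies in $[-0.1,1.1]$, and the table shows that the values read off form a solution. For example, the first output of a PURIFY gate reads $1$ if $s_v\ge0.5$, and the second reads $0$ if $s_v\le0.5$.

**The Network.** The function $u=1-h^2=4F(1-F)$ is nonnegative and 2-Lipschitz, with $u(0)=1$. It is integrable because the noise has a finite mean. Its normalized rescalings therefore form an approximate identity.

Convolve $G_v$ with such a rescaling and take a Riemann sum. This gives a finite sum
$$\hat G_v(s)=\sum_r\alpha_{vr}\,u(\omega_{vr}s+c_{vr}),\qquad\sup_{s\in\mathbb R}|\hat G_v(s)-G_v(s)|\le0.05 .$$
Only three functions need to be approximated. The number of terms and all coefficients are thus constants.

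Create a node $(v,r)$ for each term, and a node $o_v$ with a zero row for each variable. For block-constant $m$, put
$$z_v=\sum_r\alpha_{vr}(1-m_{vr}^2).$$
Define row $(v,r)$ of $A$ by
$$\sum_iA_{(v,r),i}(1-m_i^2)=\omega_{vr}s_v+c_{vr}(1-m_{o_v}^2).$$
This matrix satisfies the hypothesis of Lemma 1 with a constant $K$. Build the corresponding data set, with a constant $\delta$ chosen below. The construction takes polynomial time.

**Decoding.** Let $m$ be $\varepsilon$-stationary. The constants $C_1,C_2$ below depend on $B$ and $\delta$, but not on the instance.

By (a), means within one half differ by at most $2\varepsilon$. Replace each half by its first entry. By the Lipschitz bound, the resulting point is $C_1\varepsilon$-stationary.

If $m_i^+\ge m_i^-$ at this point, then (b) gives $h(-V_i^+/\lambda)\le h(-V_i^-/\lambda)$. Hence $m_i^+-m_i^-\le2C_1\varepsilon$. The other case is symmetric. Replacing each block by its first entry therefore gives a block-constant point that is $C_2\varepsilon$-stationary.

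By (c), this point satisfies
$$\Big|m_j-h\Big(\sum_iA_{ji}(1-m_i^2)\Big)\Big|\le\delta':=\delta+C_2\varepsilon .$$
Assume $\delta'\le1$. Then $|m_{o_v}|\le\delta'$, and so
$$|1-m_{vr}^2-u(\omega_{vr}s_v+c_{vr})|\le2\delta'(1+|c_{vr}|).$$
Summing over $r$,
$$|z_v-\hat G_v(s_v)|\le2\delta'\sum_r|\alpha_{vr}|(1+|c_{vr}|).$$
Choose $\delta$, independently of $B$, and then $\varepsilon$ so that the right side is at most $0.05$. Then (11) holds, and we obtain a solution of the Pure-Circuit instance.

**The True Gradient.** Let $H^*$ be the convex conjugate of $\eta\mapsto\int_0^\eta h$. It is 1-strongly convex, and it is bounded on $[-1,1]$ because the noise has a finite mean. Consider
$$\Phi(m)=\mathbb E_{w\sim m}\mathcal L(w)+\lambda\sum_jH^*(m_j).$$
The first term is affine in each $m_j$. Hence the update $m_j\leftarrow h(-\partial_j\mathbb E\mathcal L/\lambda)$ minimizes $\Phi$ in that coordinate. If it moves $m_j$ by more than $\varepsilon$, it lowers $\Phi$ by at least $\lambda\varepsilon^2/2$.

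On our instances the range of $\Phi$ is $O(n)$, and each derivative involves boundedly many weights. After $O(n/\varepsilon^2)$ such updates, no coordinate can move by more than $\varepsilon$. ∎

### E.2 Proof of Corollary 1

Since $\psi$ is not affine, there are $b_0\in\mathbb R$ and $\xi\in(0,1]$ with
$$\lambda:=\xi\big[\psi'(b_0+\xi)-\psi'(b_0-\xi)\big]>0 .$$
Take the instances of Theorem 4 for uniform noise, $B=1$ and this value of $\lambda$. For every weight $w_j$, add two examples with pre-activations $b_0\pm\xi w_j$. At $w_j=\pm1$, their total derivative is exactly $\lambda w_j$. The new mean field is therefore $\tilde V(m)=V(m)+\lambda m$.

For $y\in[-1,1]$, $v\in\mathbb R$ and $t>0$,
$$|y-\operatorname{clip}(y-tv)|\le\max(1,t)\,|y-\operatorname{clip}(y-v)| .$$
Take $t=1/\lambda$, and note that $\operatorname{clip}(m-\tilde V(m)/\lambda)=\operatorname{clip}(-V(m)/\lambda)$. A point with $\|m-\operatorname{clip}(m-\tilde V(m))\|_\infty\le\varepsilon$ is thus $\max(1,1/\lambda)\,\varepsilon$-stationary for the original instance. The claim follows from Theorem 4. ∎
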